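# Exchanges between integer decompositions in polyhedra defined by circular-ones matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $P$ be the integer hull of $\{z\in\mathbb R^n\mid Az\le b\}$, where $b$ is integer and $A$ is a circular-ones matrix up to the signs of its rows. Gijswijt proved that every integer vector $x\in kP$ is a sum of $k$ integer vectors in $P$. We ask whether one can pass between any two such decompositions by changing two summands at a time. We show that one can when $P$ is given by nonnegativity and a common capacity on circular intervals that cover all coordinates, provided that $x\in\kappa P$ for some real $0<\kappa<k$. The statement fails for unequal capacities, and it fails for $\kappa=k$.

It follows that any two $k$-colourings of a proper circular-arc graph on $n$ vertices are joined by $O(n^4)$ Kempe changes whenever $k$ exceeds the fractional chromatic number $\chi_f$. This is best possible for every $k\ge4$: when $k=\chi_f$, the number of Kempe classes can be exponential in $k$. We also give an application to rescheduling packets for smart antennas.

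**Keywords:** integer decomposition, circular-ones matrix, circular-arc graph, Kempe equivalence, fractional chromatic number, cyclic scheduling.

## 1 Introduction

In the packet scheduling problem for smart antennas, users are points on a circle. They have to be assigned to time slots so that no arc of a given length contains three users of one slot. Gijswijt [4] solved this problem by proving the integer decomposition property for polyhedra defined by nearly totally unimodular matrices, a class that includes the circular-ones matrices. The same theorem shows that proper circular-arc graphs satisfy $\chi=\lceil\chi_f\rceil$, a result of Niessen and Kind [10]. Gijswijt and Regts [5] later showed that the distinct summands can be chosen affinely independent.

These results produce one decomposition. Here we ask how the different decompositions are related. Can any schedule be turned into any other by repeatedly redistributing the users of just two slots?

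A *circular-ones matrix* is a zero-one matrix in which the ones of each row are cyclically consecutive. Let $A$ be such a matrix, possibly with some rows negated, let $b$ be an integer vector, and put

$$P:=\text{conv.hull}(\{z\in\mathbb Z^n\mid Az\le b\}).$$

A *$k$-decomposition* of $x$ is a list of $k$ integer vectors in $P$ with sum $x$. An *exchange* replaces two of the summands by two integer vectors in $P$ with the same sum. Two decompositions are *equivalent* if they are joined by a sequence of exchanges. Transposing two summands is an exchange, so we usually ignore their order.

For stable set polytopes this is a classical notion. A *Kempe change* in a coloured graph swaps two colours on one component of the subgraph that they induce. Two colourings are *Kempe equivalent* if they are joined by Kempe changes, and this happens exactly when they are joined by exchanges (see Ohsugi and Tsuchiya [11]).

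All $k$-colourings of a graph are Kempe equivalent if $k$ exceeds the degeneracy [8], if $k\ge\max\{\Delta,4\}$ [2], or if the graph has no odd hole and $k>\lceil(\omega+\Delta+1)/2\rceil$ [3]. Here $\Delta$ is the maximum degree and $\omega$ the clique number. No bound in terms of $\chi$ holds for general graphs (see [3]), and deciding Kempe equivalence is PSPACE-complete on claw-free graphs [6]. We know of no earlier result specific to circular-arc graphs. For the $d$-th power of a long cycle, the results quoted require at least $2d$ colours, although $\chi_f<d+2$.

In Section 2 we give a sufficient condition for equivalence that allows an arbitrary right-hand side $b$. For $x/k$ in the interior of $P$, it leaves out only two extreme ranges of the coordinate sum of $x$, and an example shows that the conclusion can fail there. Section 3 contains the main result. For packing constraints with a common capacity, all $k$-decompositions are equivalent as soon as $x\in\kappa P$ for some $0<\kappa<k$. In Section 4 we deduce that all $k$-colourings of a proper circular-arc graph are Kempe equivalent if $k>\chi_f$. We show that this fails for $k=\chi_f$, even when $k>\omega$, and we return to the scheduling problem.

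## 2 Exchanges

We index coordinates by $V:=\mathbb Z/n\mathbb Z$ and call $\mathbf 1^{\mathsf T}z$ the *size* of $z$. For an integer $s$, let $P_s:=\{z\in\mathbb R^V\mid Az\le b,\ \mathbf 1^{\mathsf T}z=s\}$. Fix a positive integer $k$ and an integer vector $x\in kP$, and write

$$\mathbf 1^{\mathsf T}x=qk+r,\qquad 0\le r<k,\qquad m:=k-r.$$

We use two facts, established in Proposition 1 and Theorem 1 of [4] and their proofs.

* **(G1)** $P_s\subseteq P$ for every integer $s$.
* **(G2)** $x$ is the sum of $r$ integer vectors in $P_{q+1}$ and $m$ integer vectors in $P_q$.

We call a decomposition as in (G2) *balanced*. One can be found in polynomial time [4, Theorem 2]. Its *large part* is the sum of the $r$ summands of size $q+1$.

A *height function* of $z$ is a function $h:\mathbb Z\to\mathbb R$ with $h(i+1)-h(i)=z_i$ for all $i$. For each row $a^{\mathsf T}$ of $A$ there are integers $i,j$ such that $a^{\mathsf T}z=h(j)-h(i)$ for all $z$. We associate with this row the arc $(i,j)$ on the node set $V$. For $\pi\in\mathbb R^V$ define $\partial\pi$ by $(\partial\pi)_i:=\pi_{i+1}-\pi_i$. Then $a^{\mathsf T}\partial\pi=\pi_j-\pi_i$. Every vector of size $0$ has the form $\partial\pi$, and $\pi$ can be taken integer if the vector is integer. We write $d_v:=\partial\chi^{\{v\}}$, where $\chi^U$ is the characteristic vector of $U$.

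Let $y\in tP_s$ be an integer vector with integer height function $h$. The functions

$$i\mapsto\left\lfloor\frac{h(i)+c}{t}\right\rfloor,\qquad c=0,\dots,t-1,\tag{1}$$

sum to $h$. They are height functions of vectors in $P_s$, because for an integer $e$ the inequality $h(j)-h(i)\le te$ implies that the corresponding difference in (1) is at most $e$. We call this the *standard $t$-decomposition* of $y$; it is the one of [4, Proposition 2]. Adding an integer to $h$ only permutes its summands.

For $r>0$, consider the polyhedron

$$F:=\{y\mid Ay\le rb,\ \ A(x-y)\le mb,\ \ \mathbf 1^{\mathsf T}y=r(q+1)\}.\tag{2}$$

For an integer vector $y\in F$, let $D(y)$ consist of the standard $r$-decomposition of $y$ and the standard $m$-decomposition of $x-y$. It is balanced, with large part $y$.

The second step of the next proof is the sorting argument of Sturmfels [13, Chapter 14]; see also [7].

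**Proposition 1.** *Every $k$-decomposition of $x$ is equivalent to a balanced one. Two balanced decompositions with the same large part are equivalent.*

*Proof.* If the sizes of two summands differ by at least $2$, apply (G2) to their sum, with $k=2$. This exchange decreases the sum of the squared sizes, so repeating it gives a balanced decomposition.

It remains to show that any $t$ integer vectors in $P_s$ can be turned into the standard decomposition of their sum. Let $h_1,\dots,h_t$ be their height functions that vanish at $0$. Replacing two of the vectors by the standard $2$-decomposition of their sum replaces $h_a,h_{a'}$ by

$$\lfloor (h_a+h_{a'})/2\rfloor\quad\text{and}\quad\lceil (h_a+h_{a'})/2\rceil.\tag{3}$$

If the $n$-periodic function $|h_a-h_{a'}|$ is at least $2$ somewhere, this decreases

$$\sum_{a=1}^t\sum_{i=1}^n h_a(i)^2.\tag{4}$$

So we may assume that any two of the functions differ by at most $1$ everywhere. Now (3) is the pointwise minimum and maximum. The $\binom t2$ comparisons of bubble sort then give $h_1\le\dots\le h_t\le h_1+1$, and these are the functions (1). $\square$

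It remains to move the large part. We call the inequalities $Ay\le rb$ in (2) *of the first kind* and the inequalities $A(x-y)\le mb$ *of the second kind*. An inequality of the first kind gets the arc of its row, and one of the second kind gets the reverse arc. In both cases, if the arc is $(u,v)$, then adding $\partial\pi$ to $y$ adds $\pi_v-\pi_u$ to the left-hand side. Loops are therefore irrelevant, and we discard them. An inequality and its arc are *forced* if equality holds on all of $F$.

The following argument is familiar from the theory of height functions (compare [12]).

**Proposition 2.** *Let $r>0$, let $\pi$ be integer, and let $y$ and $y'=y+\partial\pi$ be integer vectors in $F$. Suppose that every directed cycle of forced arcs has a node $v$ with $\pi_v=0$. Then $D(y)$ and $D(y')$ are joined by at most $\sum_v|\pi_v|$ exchanges.*

*Proof.* First suppose that $y'=y+d_v$. Then a height function of $y'$ is obtained from a height function $h$ of $y$ by adding $1$ on $v+n\mathbb Z$. On this set $h$ is constant modulo $r$, so only one of the $r$ functions (1) changes. Likewise only one summand of $x-y$ changes. Hence $D(y)$ and $D(y+d_v)$ differ by one exchange.

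In general we use induction on $\sum_v|\pi_v|$. By symmetry between $y$ and $y'$, we may assume that the maximum of $\pi$ is positive. Let $S$ be the set of nodes where it is attained. If an inequality with arc $(u,v)$ is tight at $y$, then $\pi_v\le\pi_u$. So $v\in S$ implies $u\in S$.

Suppose that every node of $S$ is entered by a tight arc. Then $S$ contains a directed cycle of tight arcs. The sum of the left-hand sides along a directed cycle is constant on $F$, so all these arcs are forced. This contradicts the hypothesis.

Hence some $v\in S$ is entered by no tight arc. By integrality, $y+d_v\in F$. Now apply induction to $y+d_v$ and $\pi-\chi^{\{v\}}$. $\square$

**Proposition 3.** *Let $r>0$ and let $x/k$ lie in the interior of $P$. If the strict system $Az<b$ has a real solution of size $q+1$, then no inequality of the first kind is forced. If it has a real solution of size $q$, then no inequality of the second kind is forced.*

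*Proof.* Choose rational vectors $z\in P_{q+1}$ and $z'\in P_q$, taking each to satisfy the strict system if possible. For small rational $\varepsilon>0$, the vector $x':=x+\varepsilon(x-rz-mz')$ lies in $kP$ and has the same size as $x$. Applying (G2) to a multiple of $x'$ that is integer, we get $x'=ru+mu'$ with $u\in P_{q+1}$ and $u'\in P_q$. Put

$$y:=r\,\frac{u+\varepsilon z}{1+\varepsilon},\qquad\text{so that}\qquad x-y=m\,\frac{u'+\varepsilon z'}{1+\varepsilon}.$$

Then $y\in F$, and $y$ satisfies the inequalities in question strictly. $\square$

**Theorem 1.** *Let $x\in kP$ be an integer vector of size $qk+r$, where $0\le r<k$. All $k$-decompositions of $x$ are equivalent in each of the following cases:*

**(i)** *$r=0$;*

**(ii)** *$x/k$ lies in the interior of $P$, and $Az<b$ has a real solution of size $q$ and one of size $q+1$.*

*Proof.* Case (i) follows from Proposition 1. In case (ii) with $r>0$, no arc is forced by Proposition 3, so Propositions 1 and 2 apply. $\square$

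If $A$ has no zero row and $x/k$ is interior, then (ii) fails only when $q$ is the minimum or $q+1$ is the maximum of $\mathbf 1^{\mathsf T}z$ subject to $Az\le b$. This exception cannot be removed.

*Example.* Let $n=16$ and $k=3$, and consider the system

$$z\ge0,\qquad \mathbf 1^{\mathsf T}z-z_i-z_{i+1}\le14\quad(i\in V),$$
$$z_1,z_3,z_5\le2,\qquad z_2,z_4,z_6\le1,\qquad z_1+\dots+z_6\le8.$$

Let $x=(5,2,5,2,5,2,3,2,3,2,\dots,3,2)$, which has size $46$. Summing over a partition of $V$ into eight consecutive pairs shows that every solution has size at most $16$, with equality only if $z_i+z_{i+1}=2$ for all $i$. So the only integer solutions of size $16$ are $u=\mathbf 1$ and $u'=(2,0,\dots,2,0)$.

Both $(x-u)/2$ and $(x-u')/2$ lie in $P_{15}$, so each of $u,u'$ occurs in a decomposition. The midpoint $z^*$ of these two vectors satisfies all inequalities strictly. By (G1), the point $x/3=\frac23z^*+\frac16(u+u')$ is therefore interior to $P$.

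Every decomposition has a summand of size $16$. It has only one, since otherwise the third summand would have $z_1+\dots+z_6=9$. Suppose that a decomposition containing $u$ and one containing $u'$ share a summand $z$. Feasibility of $x-u-z$ gives $z_1,z_3,z_5\ge2$, and feasibility of $x-u'-z$ gives $z_2,z_4,z_6\ge1$. This violates the last constraint. Hence no exchange leads from the first type of decomposition to the second.

## 3 Equal capacities

Let $\mathcal K$ be a family of circular intervals that covers $V$, and let $\beta$ be a positive integer. For $z\ge0$ define

$$\operatorname{load}(z):=\max_{K\in\mathcal K}\sum_{v\in K}z_v.$$

Throughout this section,

$$P=\text{conv.hull}(\{z\in\mathbb Z^V\mid z\ge0,\ \operatorname{load}(z)\le\beta\}).\tag{5}$$

We show that the exception in Theorem 1 disappears for these polytopes. This requires a different argument, because we may have to pass through decompositions that are not balanced. For instance, a $3$-colouring of the $4$-cycle with class sizes $2,1,1$ can change its large class only by way of the sizes $2,2,0$.

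We identify a subset of $V$ with its characteristic vector and with the corresponding $n$-periodic subset of $\mathbb Z$. Its size is always counted in $V$. Write $z[i,j):=z_i+\dots+z_{j-1}$.

Lift each member of $\mathcal K$ to an interval of at most $n$ integers, and take all translates of these intervals by multiples of $n$. Let $\varphi(i)$ be the largest integer $j$ such that $\{i,\dots,j-1\}$ lies in one of them. Then $\varphi$ is nondecreasing, $\varphi(i+n)=\varphi(i)+n$ and $i<\varphi(i)\le i+n$. Moreover $\operatorname{load}(z)=\max_i z[i,\varphi(i))$ for $z\ge0$. As the system $Az\le b$ we take

$$z[i,\varphi(i))\le\beta,\qquad -z_i\le0\qquad(i\in V).\tag{6}$$

Its arcs are $(i,\varphi(i))$ and $(i+1,i)$.

An *orbit* is a cycle of the map induced by $\varphi$ on $V$. We recall some standard properties of orbits (compare [1]). Let $O$ be an orbit of size $L$. On $O\subseteq\mathbb Z$, the map $\varphi$ is an increasing bijection, so it moves each point forward by the same number $w$ of places. We have $1\le w\le L$, and $\gcd(w,L)=1$ because $O$ is a single cycle. The $L$ intervals $[o,\varphi(o))$ with $o\in O$ cover each point of $V$ exactly $w$ times. Hence

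$$w\cdot\mathbf 1^{\mathsf T}z\le L\cdot\operatorname{load}(z)\qquad\text{for all }z\ge0.\tag{7}$$

The set $O$ has load $w$ and attains equality. So the ratio $L/w$ is the same for all orbits, and therefore so are $L$ and $w$. Call a set $Y$ *full* if it attains equality in (7). In that case $[o,\varphi(o))$ contains exactly $\operatorname{load}(Y)$ points of $Y$, for every point $o$ of every orbit.

Let $\Pi\subseteq\mathbb Z$ be the union of all orbits. For $o\in\Pi$ let $o'$ be the next point of $\Pi$, and call $C_o:=[o,o')$ the *cell* of $o$. Since $\varphi$ is an increasing bijection of $\Pi$, the point following $\varphi(o)$ is $\varphi(o')$. Comparing $[o,\varphi(o))$ with $[o',\varphi(o'))$, we see that a full set $Y$ has equally many points in $C_o$ and $C_{\varphi(o)}$. So for each orbit $O$, it has the same number $p_O$ of points in all cells $C_o$ with $o\in O$. We call the vector $p=(p_O)$ the *profile* of $Y$. Note that $|Y|=L\sum_Op_O$.

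A *strand* of the orbit $O$ is a choice of points $t_o\in C_o$ for $o\in O$ such that

$$t_{o+n}=t_o+n\quad\text{and}\quad t_{\varphi(o)}\ge\varphi(t_o)\qquad\text{for all }o\in O.\tag{8}$$

The point $t_{\varphi(o)}$ is the $w$-th successor of $t_o$ in the strand. So a strand has size $L$ and load at most $w$.

The pointwise minimum of two strands of $O$ is again a strand. Put $T_{O,1}:=O$, and let $T_{O,j+1}$ be the least strand of $O$ that lies strictly to the right of $T_{O,j}$ in every cell, as long as one exists. This gives disjoint strands $T_{O,1},\dots,T_{O,c_O}$. Call an integer vector $p$ *admissible* if $0\le p_O\le c_O$ for all $O$, and then define

$$Y(p):=\bigcup_O\ \bigcup_{j\le p_O}T_{O,j}.$$

**Proposition 4.** **(i)** *The profile of every full set is admissible.*

**(ii)** *If $p$ is admissible, then $\operatorname{load}(V\setminus Y(p))\le\operatorname{load}(V)-w\sum_Op_O$.*

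*Proof.* (i) Let $Y$ be full with profile $p$, and fix $O$. For $j\le p_O$ and $o\in O$, let $s^j_o$ be the $j$-th point of $Y$ in $C_o$. The closed interval $[s^j_o,s^j_{\varphi(o)}]$ contains $\operatorname{load}(Y)+1$ points of $Y$. Hence $s^j_{\varphi(o)}\ge\varphi(s^j_o)$, and $s^j$ is a strand. By induction on $j$, the strand $T_{O,j}$ exists and is pointwise at most $s^j$.

(ii) Write $T_{O,j}=(t^j_o)$. We first show that

$$\text{every integer }u\text{ with }\varphi(t^j_o)\le u\le t^j_{\varphi(o)}\text{ lies in }T_{O,1}\cup\dots\cup T_{O,j}.\tag{9}$$

For $j=1$ we have $u=\varphi(o)\in O$. Let $j>1$. If $u\le t^{j-1}_{\varphi(o)}$, then (9) follows by induction, since $u\ge\varphi(t^{j-1}_o)$. If $t^{j-1}_{\varphi(o)}<u<t^j_{\varphi(o)}$, replace $t^j_{\varphi(o)}$ by $u$, periodically. As $\varphi$ is nondecreasing, this preserves (8), contradicting the minimality of $T_{O,j}$. The only remaining case is $u=t^j_{\varphi(o)}$, so (9) holds.

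Now delete the strands of $Y(p)$ from $V$ one at a time, taking those of each orbit in increasing order. Let $W$ be the current set and $T=(t_o)$ the next strand. It suffices to show that $\operatorname{load}(W\setminus T)\le\operatorname{load}(W)-w$.

Given $i$, let $t_o$ be the last point of $T$ smaller than $i$. If $t_{\varphi(o)}<\varphi(i)$, then $[i,\varphi(i))$ contains $w$ points of $T$. Otherwise

$$W\cap[i,\varphi(i))\subseteq W\cap[t_o,t_{\varphi(o)}).$$

By (9), the set on the right lies in $[t_o,\varphi(t_o))$. So it has at most $\operatorname{load}(W)$ points, and $w$ of them belong to $T$. In both cases $[i,\varphi(i))$ contains at most $\operatorname{load}(W)-w$ points of $W\setminus T$. $\square$

The next proposition will provide room for one extra strand. We use the following simple fact: a set of load at most $t\beta$, whose size is divisible by $t$, splits into $t$ sets of load at most $\beta$. For this, deal out its points in cyclic order.

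**Proposition 5.** *Let $m$ and $q$ be positive integers with $w(q+1)=\beta L$. Let $Z\subseteq V$ have size $mq-L$ and load at most $\lambda:=m\beta-w-1$. Then $Z$ can be partitioned into a set $Z_1$ of load at most $\beta-w$ and sets $Z_2,\dots,Z_m$ of load at most $\beta$, where empty sets are allowed.*

*Proof.* We may assume that $Z$ is nonempty. Since $\gcd(w,L)=1$, the number $w$ divides $\beta$.

First let $\beta=w$. Then $L=q+1$, so $|Z|=(m-1)q-1$ and $\lambda=(m-1)\beta-1$. Insert one dummy point anywhere in the cyclic order of $Z$. There are now $(m-1)q$ points, and the points of $Z$ in any member of $\mathcal K$ lie among at most $(m-1)\beta$ consecutive ones. Deal the points cyclically to $Z_2,\dots,Z_m$, discard the dummy, and put $Z_1=\emptyset$.

Now let $\beta\ge2w$. Then $q\ge2L-1\ge L\ge w$, and

$$\beta|Z|-\lambda q=(w+1)q-\beta L=q-w\ge0.\tag{10}$$

Put $\theta:=(q-L)/|Z|\in[0,1]$. Number the points of $Z$ cyclically, and put the $j$-th point in $Z_1$ if $\lfloor\theta j\rfloor>\lfloor\theta(j-1)\rfloor$. This rule has period $|Z|$ and selects $q-L$ points. Among at most $\lambda$ cyclically consecutive points, at most $\lceil\theta\lambda\rceil$ are selected and at most $\lceil(1-\theta)\lambda\rceil$ are not. By (10),

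$$\theta\lambda\le\frac{(q-L)\beta}{q}=\beta-\frac{w(q+1)}q<\beta-w\qquad\text{and}\qquad(1-\theta)\lambda\le(m-1)\beta.$$

So $Z_1$ has load at most $\beta-w$. The set $Z\setminus Z_1$ has size $(m-1)q$ and load at most $(m-1)\beta$, and we deal it to $Z_2,\dots,Z_m$. $\square$

We can now prove the main result.

**Theorem 2.** *Let $P$ be as in (5), where the circular intervals in $\mathcal K$ cover $V$. Let $k$ be a positive integer, and let $x$ be an integer vector with $x\in\kappa P$ for some real $0<\kappa<k$. Then all $k$-decompositions of $x$ are equivalent. If $x=\mathbf 1$, then any two of them are joined by $O(\beta n^3)$ exchanges, which can be found in polynomial time.*

*Proof.* We first reduce to $x=\mathbf 1$. We may assume that $x\ne0$. Replace each $v\in V$ by $x_v$ consecutive copies, and each member of $\mathcal K$ by the set of copies of its points. Let $P'$ be the resulting polytope (5). Summing over copies maps the decompositions of $\mathbf 1$ onto those of $x$, and it maps exchanges to exchanges.

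To see that $\mathbf 1\in\kappa P'$, write $x/\kappa$ as the expectation of a random integer vector $z\in P$, and place each $z_v$ on a uniformly random copy of $v$. This gives a random integer vector in $P'$ with expectation $\mathbf 1/\kappa$.

So let $x=\mathbf 1$ and $n=qk+r$. If $r=0$ or $q=0$, then the large part of a balanced decomposition is $\emptyset$ or $V$ respectively, and Proposition 1 applies. Assume that $q,r\ge1$. The polytope $P$ contains the box $[0,1/\kappa]^V$, so $\mathbf 1/k$ lies in its interior. Also $\operatorname{load}(V)\le\kappa\beta$, and hence

$$\operatorname{load}(V)\le k\beta-1.\tag{11}$$

Let $0<s<\beta L/w$ and let $O$ be an orbit. For small $\varepsilon>0$, the vector $(1-\varepsilon)\frac sL\chi^O+\varepsilon\frac sn\mathbf 1$ has size $s$ and satisfies (6) strictly. By (G2) and (7) we have $q+1\le\beta L/w$. If this inequality is strict, Theorem 1 applies. So assume that

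$$w(q+1)=\beta L.$$

Then $w$ divides $\beta$. By Proposition 3, no inequality of the second kind is forced.

Put $M:=r\beta/w$. An integer vector in $F$ is a set of size $ML$ and load at most $Mw$, so it is full. By Proposition 4(i) its profile is admissible, with sum $M$. Conversely, let $p$ be admissible with sum $M$. Then $Y(p)$ has size $ML$ and load at most $r\beta$. Its complement has load at most $m\beta-1$, by (11) and Proposition 4(ii). So $Y(p)\in F$, and its profile is $p$. By Proposition 1, it now suffices to prove two claims.

*Claim 1. If the integer vectors $y,y'\in F$ have the same profile, then $D(y)$ and $D(y')$ are equivalent.*

The two sets have equally many points in each cell. Hence $y'=y+\partial\pi$ for an integer vector $\pi$ that vanishes on $\Pi$. We verify the hypothesis of Proposition 2.

Take a directed cycle of forced arcs. All of them are of the first kind. Lift the cycle to a walk in $\mathbb Z$ from some $i$ to $i+\nu n$, consisting of $N$ steps $j\to\varphi(j)$ and some steps $j+1\to j$. Adding the corresponding equalities gives

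$$\nu\cdot\mathbf 1^{\mathsf T}y=Nr\beta,\qquad\text{that is,}\qquad\nu L=Nw.\tag{12}$$

If $N=0$, then all steps go backwards and $\nu<0$, contradicting (12). So $N>0$.

Define $\psi(j):=\varphi^N(j)-\nu n$. This map is nondecreasing, and by (12) it fixes every point of $\Pi$. Omitting the backward steps from the walk can only move its end to the right, so $\psi(i)\ge i$. The sequence $i,\psi(i),\psi^2(i),\dots$ is therefore nondecreasing, and it is bounded by any point of $\Pi$ beyond $i$. It reaches a fixed point $o=\psi^t(i)$. Since $\varphi^N(o)\equiv o\pmod n$, we have $o\in\Pi$.

The interval $[i,o+t\nu n)=[i,\varphi^{tN}(i))$ is a union of $tN$ intervals of the form $[j,\varphi(j))$. Hence

$$y[i,o)+t\nu\cdot\mathbf 1^{\mathsf T}y\le tNr\beta.$$

By (12) this gives $y[i,o)=0$. In the same way $y'[i,o)=0$. So $\pi_i=\pi_o=0$, and Proposition 2 proves the claim.

*Claim 2. If $p$ and $p'$ are admissible with sum $M$, then $D(Y(p))$ and $D(Y(p'))$ are equivalent.*

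We can pass from $p$ to $p'$ through admissible vectors in at most $M$ steps, each moving one unit between two coordinates. So assume that there is one such step. Then $Y(p')$ arises from $Y(p)$ by replacing one strand $T$ by another strand $T'$.

The coordinatewise maximum $p''$ of $p$ and $p'$ is admissible, with sum $M+1$. By (11) and Proposition 4(ii), the set $Z:=V\setminus Y(p'')$ has load at most $m\beta-w-1$. Its size is $mq-L$. Partition it into $Z_1,\dots,Z_m$ by Proposition 5.

Group the $M$ strands of $Y(p)$ into $r$ sets, each consisting of $\beta/w$ strands. These sets have size $q+1$ and load at most $\beta$. Together with

$$Z_1\cup T',\ Z_2,\ \dots,\ Z_m$$

they form a $k$-decomposition. The last $m$ summands have total size $mq$. Balancing them among themselves gives a balanced decomposition with large part $Y(p)$. So by Proposition 1 our decomposition is equivalent to $D(Y(p))$.

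Interchanging $T$ and $T'$ is a single exchange. By the same argument, its result is equivalent to $D(Y(p'))$. This proves Claim 2.

Finally we count exchanges. Balancing takes at most $n^2$ of them, and putting the summands in a prescribed order takes at most $n$. This settles the case $q=0$. For $q\ge1$ we have $k\le n$, and the sums (4) add up to at most $kn(q+1)^2\le4qn^2$. So each use of Proposition 1 takes $O(qn^2)$ exchanges. In each use of Proposition 2 we can take $\pi$ to vanish somewhere, so $|\pi_v|\le n$ and at most $n^2$ exchanges are needed. We use Proposition 2 at most twice and Proposition 1 at most $O(k\beta)$ times. The total is $O(k\beta qn^2)=O(\beta n^3)$.

To compute $T_{O,j+1}$, shift $T_{O,j}$ by one and repeatedly raise a point $t_{\varphi(o)}$ that violates (8) to $\varphi(t_o)$. Stop when (8) holds or a point is outside its cell. Balancing uses the algorithm of [4], and all other steps are explicit. So the running time is polynomial. $\square$

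In the example of Section 2, the point $x/3$ is interior to $P$, so $x\in\kappa P$ for some $\kappa<3$. Hence Theorem 2 does not extend to unequal capacities.

## 4 Applications

### 4.1 Proper circular-arc graphs

A *proper circular-arc graph* is the intersection graph of finitely many arcs of a circle, none of which contains another. Order the arcs by their starting points. The arcs through any one starting point form a circular interval in this order. For this family of intervals and $\beta=1$, the polytope (5) is the stable set polytope [4, Section 4.1]. The $k$-colourings, in which colours may be unused, are the $k$-decompositions of $\mathbf 1$. The fractional chromatic number $\chi_f$ is the least $\kappa$ with $\mathbf 1\in\kappa P$.

**Theorem 3.** *Let $G$ be a proper circular-arc graph on $n$ vertices, and let $k$ be a positive integer. If $k>\chi_f(G)$, or if $k$ divides $n$, then any two $k$-colourings of $G$ are joined by $O(n^4)$ Kempe changes, which can be found in polynomial time.*

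*Proof.* If $k>\chi_f(G)$, then $O(n^3)$ exchanges suffice by Theorem 2. If $k$ divides $n$, the same holds by Proposition 1 and the count above. An exchange replaces one $2$-colouring of an induced subgraph by another. On each component of this subgraph the two colourings are equal or opposite. So an exchange is a sequence of at most $n$ Kempe changes. $\square$

Thus all $(\chi+1)$-colourings of a proper circular-arc graph are Kempe equivalent, and so are all optimal colourings whenever $\chi_f$ is not an integer.

**Corollary.** *For every $k$, all $k$-colourings of a power of a cycle are Kempe equivalent.*

*Proof.* A power of a cycle is a vertex-transitive proper circular-arc graph. So $\chi_f=n/\alpha$, where $\alpha$ is the stability number. If a $k$-colouring exists, then either $k>\chi_f$, or $k=n/\alpha$ divides $n$. $\square$

### 4.2 Colouring with exactly $\chi_f$ colours

We describe our examples by a family $\mathcal K$ of circular intervals, two vertices being adjacent when some interval contains both. Every such graph is a proper circular-arc graph. Indeed, on a circle of length $n$ we can represent vertex $i$ by the arc from $i$ to $\varphi(i)-1+1/(1+\varphi(i)-i)$, and these end points increase strictly with $i$.

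**Theorem 4.** *Let $k\ge4$.*

**(i)** *For each integer $u$ with $1\le u\le(k-2)/2$, there is a proper circular-arc graph on $(2u+1)(k-1)$ vertices with $\chi_f=k$ whose $k$-colourings form at least $\binom{k-1-u}{u}$ Kempe classes.*

**(ii)** *There is a proper circular-arc graph on $(k-1)^2$ vertices with $\chi_f=k$ whose $k$-colourings are not connected even by steps that recolour the union of $k-1$ colour classes arbitrarily.*

*Proof.* Let $u,\alpha$ be integers with $3\le\alpha\le k-1$ and $u+1\le\alpha\le2u+1$. Put $g:=k-1$, $r:=k-\alpha$ and $n:=\alpha g$. Then $n=(\alpha-1)k+r$. Call the residue classes modulo $g$ *columns*. Declare $u$ of the columns, and their vertices, *long*, and the others *short*. Let $\mathcal K$ consist of the intervals $\{v,\dots,v+g\}$ for long $v$ and $\{v,\dots,v+g-1\}$ for short $v$.

Consecutive elements of a stable set are at least $g$ apart. So stable sets have size at most $\alpha$, and those of size $\alpha$ are exactly the short columns.

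Any $r$ short columns are classes of some $k$-colouring. Indeed, deleting them leaves $\alpha(\alpha-1)$ vertices, and adjacent ones are at most $\alpha-1$ places apart in the remaining cyclic order. So these vertices can be coloured cyclically with $\alpha$ colours. Each long vertex starts a clique of size $k$, and therefore $\chi_f=k$.

Let $S$ be a class of any $k$-colouring, of size $\alpha-\delta$. It meets every clique of size $k$. Let $v$ and $v+g+d$ be consecutive elements of $S$, where $d\ge0$. Then

$$v+1,\dots,v+d-1\ \text{ are short},\tag{13}$$

since otherwise $S$ would miss such a clique. The numbers $d$ sum to $\delta g$. So, taken modulo $g$, the runs $v+1,\dots,v+d$ together pass through each column exactly $\delta$ times. By (13), each run contains at most one long vertex. Hence $\delta u\le\alpha-\delta$, and $\alpha\le2u+1$ gives $\delta\le1$. It follows that exactly $r$ classes of every $k$-colouring are short columns, and the other classes have size $\alpha-1$.

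An exchange does not change the set of these $r$ columns. Otherwise it would destroy a column $C$ and create a column $C'$. As $C'$ is disjoint from $C$, it would be contained in the other class involved, and so it would already be that class. Thus there are at least $\binom{g-u}{r}$ Kempe classes. Taking $\alpha=2u+1$ proves (i).

For (ii), take $\alpha=k-1$ and $u=k-3$. Then $r=1$, and there are two short columns $C$ and $C'$. Every $k$-colouring has exactly one of them as a class. Suppose that a colouring with class $C$ and a colouring with class $C'$ have a common class $S$. Then $S$ has size $\alpha-1$ and consists of long vertices. So every $d$ above is positive, and every run contains exactly one long vertex, namely its last. This gives $u=\alpha-1$, whereas $u=\alpha-2$. Hence no step that keeps a colour class leads from the first type of colouring to the second. $\square$

Taken over all $u\ge0$, the binomial coefficients in (i) sum to the $k$-th Fibonacci number. So a proper circular-arc graph with fewer than $k^2$ vertices can have $\Omega(1.61^k)$ Kempe classes. In the language of [11], part (ii) shows that the toric ideals of stable set polytopes of proper circular-arc graphs are not generated in bounded degree. For unrestricted graphs this was known [9].

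The graphs in Theorem 4 have cliques of size $k$. The next example shows that $\chi_f$ cannot be replaced by $\omega$ in Theorem 3.

**Proposition 6.** *There is a proper circular-arc graph with $\omega=11$ and $\chi_f=\chi=12$ whose $12$-colourings are not all Kempe equivalent.*

*Proof.* Take a circle of length $36$. Place three *ordinary* vertices at each position congruent to $1$ modulo $4$, and two at each position congruent to $3$ modulo $4$. Place one *special* vertex at each position of $U=\{0,12,24\}$ and $U'=\{6,18,30\}$. Let $\mathcal K$ be given by the open intervals $(2t,2t+8)$ for integers $t$. Each contains ten ordinary vertices and one special vertex. Adjacent vertices are at distance at most $6$, so every clique lies in one of these intervals. Hence $\omega=11$.

Two consecutive vertices of a stable set are at distance at least $8$, $7$ or $6$, according as none, one or both of them are special. So a stable set with $s$ vertices, $e$ of them special, satisfies

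$$8s-2e\le36.\tag{14}$$

If $s=5$ and $e=2$, then all these distances are as small as possible. The clockwise distance between the two special vertices is then $6$, $14$, $22$ or $30$.

A stable set of size $5$ that avoids $U$ has $e\ge2$ by (14). The case $e=2$ is impossible, since the clockwise distances in $U'$ are $12$ and $24$. So is the case $e=3$, since every ordinary vertex has a neighbour in $U'$. Thus every stable set has at most four vertices outside $U$, and likewise at most four outside $U'$. There are $48$ vertices outside $U$, so $\chi_f\ge12$.

In a $12$-colouring, every class has exactly four vertices outside $U$ and four outside $U'$. It therefore meets $U$ and $U'$ in the same number $d$ of vertices, and (14) gives $d\le1$. If $d=1$, its special vertices are at clockwise distance $6$ or $30$. So the colouring determines one of the two perfect matchings of the hexagon $0,6,\dots,30$. A Kempe change leaves at least one of the three pairs intact, and hence preserves the matching.

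Both matchings occur. Take the three stable sets at positions $\{0,6,13,21,29\}+12j$ for $j=0,1,2$, or their translates by $6$. They use one ordinary vertex from each position in one residue class modulo $4$. This leaves $36$ vertices, eight in each interval, which can be coloured cyclically with nine colours. $\square$

We leave open the complexity of deciding whether two given colourings of a proper circular-arc graph with exactly $\chi_f$ colours are Kempe equivalent.

### 4.3 Rescheduling packets for smart antennas

Let $V$ be a set of $n$ users on a circle. Let $\mathcal K$ consist of the sets of users in the arcs of beam width that start at a user. By [4, Section 4.2], a set of users can be served in one time slot exactly when it has load at most $2$. So the schedules with $k$ slots are the $k$-decompositions of $\mathbf 1$ for the polytope (5) with $\beta=2$.

Let $\kappa$ be the minimum length of a fractional schedule. If $k>\kappa$, then Theorem 2 turns any schedule with $k$ slots into any other in $O(n^3)$ steps. Each step redistributes the users of two slots, and every intermediate schedule is feasible. In particular, one slot more than the minimum always suffices, and no extra slot is needed when $\kappa$ is not an integer.

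## References

[1] M. Adamaszek, H. Adams, F. Motta, Random cyclic dynamical systems, *Adv. in Appl. Math.* 83 (2017), 1–23.

[2] M. Bonamy, N. Bousquet, C. Feghali, M. Johnson, On a conjecture of Mohar concerning Kempe equivalence of regular graphs, *J. Combin. Theory Ser. B* 135 (2019), 179–199.

[3] L. De Meyer, C. Legrand-Duchesne, J. León, T. Planken, Y. Tamitegama, A recolouring version of a conjecture of Reed, arXiv:2502.10147, 2025.

[4] D. Gijswijt, Integer decomposition for polyhedra defined by nearly totally unimodular matrices, *SIAM J. Discrete Math.* 19 (2005), no. 3, 798–806.

[5] D. Gijswijt, G. Regts, Polyhedra with the integer Carathéodory property, *J. Combin. Theory Ser. B* 102 (2012), 62–70.

[6] D.A. Hoang, Kempe reachability with $k\ge3$ colors is PSPACE-complete on claw-free graphs, arXiv:2610.31263, 2026.

[7] T. Lam, A. Postnikov, Alcoved polytopes I, *Discrete Comput. Geom.* 38 (2007), 453–478.

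[8] M. Las Vergnas, H. Meyniel, Kempe classes and the Hadwiger conjecture, *J. Combin. Theory Ser. B* 31 (1981), 95–104.

[9] K. Matsuda, H. Ohsugi, K. Shibata, Toric rings and ideals of stable set polytopes, arXiv:1603.01850, 2016.

[10] T. Niessen, J. Kind, The round-up property of the fractional chromatic number for proper circular arc graphs, *J. Graph Theory* 33 (2000), no. 4, 256–267.

[11] H. Ohsugi, A. Tsuchiya, Kempe equivalence and quadratic toric rings, arXiv:2303.12824, 2023.

[12] J. Propp, Lattice structure for orientations of graphs, arXiv:math/0209005, 2002.

[13] B. Sturmfels, *Gröbner Bases and Convex Polytopes*, American Mathematical Society, Providence, RI, 1996.
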